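\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Height of the Multiple SLE Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

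\begin{abstract}
We consider the multiple SLE with $N$ curves started from the origin and driven by Dyson Brownian motion with a fixed $\beta=8/\kappa\geq 1$. We show that the height of the hull at time $t$ is
$$2\sqrt{t/e}\,\Big(1+\frac{\log N+\chi_N\sqrt{\log N}}{\sqrt{6\beta}\,N}\Big),$$
where $\chi_N$ converges in distribution to a standard Gaussian. We also determine how far the hull protrudes beyond its hydrodynamic limit in any fixed sector that stays away from the real axis. With probability tending to one, the answer is an explicit multiple of $(\log N)/N$, up to an error $O((\log\log N)^4/N)$. The proofs use the characteristic polynomial of the drivers to couple the outer boundary of the hull with a logarithmically correlated Gaussian field.
\end{abstract}

\maketitle

\section{Introduction and main results}

The Schramm--Loewner Evolution (SLE) \cite{Schramm} encodes a random planar curve by a Brownian motion on the real line. When several curves grow at once, the natural driver is the Dyson Brownian motion (DBM) of random matrix theory, as Cardy observed \cite{Cardy}. One may then ask which phenomena from random matrices are visible in the geometry of the curves. This paper shows that the extreme values of characteristic polynomials are among them, and that they determine how tall the hull is.

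Fix $\beta\geq1$ and put $\kappa=8/\beta$. Let $\lambda_t^{(1)}\leq\dots\leq\lambda_t^{(N)}$ be the strong solution \cite[Proposition 4.3.5]{AGZ} of
\begin{equation}\label{dbm}
d\lambda^{(j)}_t=\sqrt{\frac{8}{\beta N}}\,dB^{(j)}_t+\frac4N\sum_{k\neq j}\frac{dt}{\lambda_t^{(j)}-\lambda_t^{(k)}},\qquad \lambda_0^{(j)}=0,
\end{equation}
where the $B^{(j)}$ are independent Brownian motions with filtration $(\F_t)$.\footnote{This is the normalization of \cite{HK}. It agrees with the Burgers equation and the matrix model of \cite{CLM}, although the equation for DBM is printed there with other coefficients.} The multiple SLE maps on the upper half-plane $\HH$ are defined by
$$
\partial_tg_t^N(z)=M_t^N(g_t^N(z)),\qquad g_0^N(z)=z,\qquad M_t^N(w)=\frac1N\sum_{j=1}^N\frac{2}{w-\lambda_t^{(j)}}.
$$
The hull $K_t^N$ is the set of $z\in\HH$ whose trajectory reaches $\RR$ by time $t$.

Del Monaco and Schlei{\ss}inger \cite{dMS} proved that $g_t^N$ converges locally uniformly to the solution of $\partial_tg_t^\infty=M_t^\infty(g_t^\infty)$. Here $M_t^\infty(w)=\int\frac{2\mu_t(dy)}{w-y}$, and $\mu_t$ is the semicircle law on $[-4\sqrt t,4\sqrt t]$. Hotta and Katori \cite[Proposition 3.2]{HK} computed the limiting hull:
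\begin{equation}\label{shape}
K_t^\infty=\{\rho\,\Gamma(\theta):0<\rho\leq\sqrt t,\ 0<\theta<\pi\},\qquad \Gamma(\theta)=2\exp\Big(i\theta+\tfrac12e^{-2i\theta}\Big).
\end{equation}
Its height is $2\sqrt{t/e}$. Campbell, Luh and Margarint \cite{CLM} brought local laws into the subject. For $\beta=1,2$ they obtained the rate $N^{-1/3+\eps}$ for the maps on a fixed set $G$ away from the hull. Numerical experiments on the fluctuations of the dynamics are reported in \cite{KM}.

To choose $G$, the authors of \cite{CLM} enclose $K_t^N$ in a box of height $2\sqrt t$. We ask what the true height
$$H_t^N=\sup\{\Im z:z\in K_t^N\}$$
is, and more generally how close to $K_t^\infty$ a set may come and still avoid $K_t^N$. Estimates on fixed compact sets cannot answer this, whatever their rate, because the answer depends on the few curves that run furthest ahead. We have not found these questions in the literature.

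\begin{theorem}\label{thm:height}
Let $\beta\geq1$ and $t>0$, and let the drivers be given by \eqref{dbm}. Then, as $N\to\infty$,
$$
\frac{1}{\sqrt{\log N}}\left[\sqrt{6\beta}\,N\left(\frac{H_t^N}{2\sqrt{t/e}}-1\right)-\log N\right]
$$
converges in distribution to a standard Gaussian random variable.
\end{theorem}

By Brownian scaling $K_t^N$ has the law of $\sqrt t\,K_1^N$, so we take $t=1$ from now on. For an interval $I\subset(0,\pi)$, define the \emph{overshoot} of the hull in the corresponding sector by
$$
R_N(I)=\sup\big\{r\in\RR:\ e^{r/N}\Gamma(\theta)\in K_1^N\text{ for some }\theta\in I\big\}.
$$
We use the notation
$$
\ell=\log N,\qquad q=\log\log N,\qquad \tau_0=\frac{\ell^{15}}N,\qquad \sigma(\theta)=\frac1{\sin\theta}\sqrt{\frac{3}{\beta(1+8\sin^2\theta)}}.
$$

\begin{theorem}\label{thm:overshoot}
Let $\beta\geq1$, let the drivers be given by \eqref{dbm}, and let $J\subset(0,\pi)$ be a compact interval of positive length. There is a constant $C=C(\beta,J)$ such that the following hold as $N\to\infty$.
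\begin{enumerate}[(i)]
\item With probability $1-o(1)$,
$$\Big|R_N(J)-\sqrt2\,\big(\max_J\sigma\big)\log N\Big|\leq Cq^4.$$
\item On the probability space of \eqref{dbm} there is a centered Gaussian family $Y_\delta(\theta)$, indexed by $\theta\in J$ and $\delta\in[\tau_0,1]$, with
\begin{equation}\label{cov}
\Big|\Cov\big(Y_\delta(\theta),Y_{\delta'}(\theta')\big)-\sigma(\theta)\sigma(\theta')\log\frac1{\max(\delta,\delta',|\theta-\theta'|)}\Big|\leq C,
\end{equation}
such that for each $\theta\in J$ and $\delta\in[\tau_0,1/\ell]$, with probability $1-o(1)$,
$$\big|R_N([\theta-\delta,\theta+\delta])-\sqrt2\,\sigma(\theta)\log(N\delta)-Y_\delta(\theta)\big|\leq Cq^4.$$
The $o(1)$ is uniform in $\theta$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $\delta=\tau_0$ shows that the outer boundary of the hull is logarithmically correlated. The overshoot near $\theta$ is asymptotically Gaussian with variance $\sigma(\theta)^2\log N$, and two directions at distance $N^{-\alpha}$, $0<\alpha<1$, have limiting correlation $\alpha$. For the height, the curvature of $\Gamma$ selects a window of width about $N^{-1/2}$ around $\pi/2$. The scales below this width produce the shift in Theorem \ref{thm:height}, and the scales above it produce the Gaussian.

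Part (i) is an analogue of the leading order in the Fyodorov--Hiary--Keating conjecture \cite{FHK}, which was proved for $\beta$-ensembles by Bourgade, Lopatto and Zeitouni \cite{BLZ}. A Gaussian term in the maximum over a mesoscopic interval is also familiar in that setting \cite{FK,ADH}. For logarithmic bounds in other growth models, see \cite{JLS,BP}.

The field here is not the logarithm of the characteristic polynomial itself, whose real part has asymptotic variance $\beta^{-1}\log N$ throughout the bulk \cite{BMP}. It comes from the difference between that logarithm and an SLE martingale. The two partly cancel, which gives the factor $3/(1+8\sin^2\theta)$ in $\sigma^2$.

We make no claim about the two points where $\Gamma$ meets $\RR$, or about other initial conditions. We have not tried to optimize the error $q^4$.
\end{remark}

Both theorems are deduced from the following local statement. Write $I_\theta=[\theta-\ell^2/N,\theta+\ell^2/N]$.

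\begin{theorem}\label{thm:local}
In the setting of Theorem \ref{thm:overshoot}, the Gaussian family $Y$ defined in \eqref{defY} below satisfies \eqref{cov}, and $Y_\delta(\theta)$ is $\F_{1-\delta}$-measurable. For each $\theta\in J$ there is an event $\A_\theta$ of overwhelming probability (Definition \ref{def:wop}) such that, for every $p>0$ and all large $N$,
$$
\E\Big[\mathbf 1_{\A_\theta}\exp\big(p\,|R_N(I_\theta)-Y_{\tau_0}(\theta)|\big)\,\Big|\,\F_{1-\tau_0}\Big]\leq\exp(C_pq^4),
$$
where $C_p$ depends only on $p$, $\beta$ and $J$.
\end{theorem}

The conditioning allows us to use this estimate in the exceptional directions where $Y$ is largest.

The proof follows $\sum_j\log(w-\lambda_s^{(j)})$ along two paths with a common endpoint. Along a Loewner trajectory it is a local martingale up to a multiple of $\log (g_s^N)'$. This fact underlies the coupling of SLE with the Gaussian free field; see \cite{SS} for one curve, Katori and Koshida \cite{KK} for several, and \cite{AHMM} for a version on the real line. Along a characteristic of the Burgers equation, its centered version is close to a second martingale. Here, and in our conditional local law, we use the method of characteristics as developed for DBM by Huang and Landon \cite{HL}. The two substantial estimates that we quote are the rigidity of Bourgade, Mody and Pain \cite{BMP} and a bound on Gaussian maxima of Ding, Roy and Zeitouni \cite{DRZ}.

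The paper is arranged as follows. Section \ref{sec:geometry} sets up coordinates outside the limiting hull. Section \ref{sec:rmt} contains the estimates on DBM and the proof of Theorem \ref{thm:local}. Theorems \ref{thm:height} and \ref{thm:overshoot} are proved in Section \ref{sec:proofs}. The Appendix extends rigidity from one time to all times.

\section{Coordinates on the complement of the limiting hull}\label{sec:geometry}

Throughout, $N$ is large, and the constants $c,C>0$ depend only on $\beta$ and $J$. We write $A\asymp B$ for $cB\leq A\leq CB$. Logarithms are principal, and a prime on a function denotes its derivative.

For $w\in\HH$ let $h=h_s(w)\in\HH$ be the solution of $w=h+4s/h$ with $|h|>2\sqrt s$. The usual formulas for the semicircle law read
\begin{equation}\label{ML}
M_s^\infty(w)=\frac2h,\qquad L_s^\infty(w):=\int\log(w-y)\,\mu_s(dy)=\log h+\frac{2s}{h^2}.
\end{equation}
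They give
\begin{equation}\label{HJ}
(L_s^\infty)'=\tfrac12M_s^\infty,\qquad \partial_sL_s^\infty=-\tfrac12(M_s^\infty)^2.
\end{equation}
Hence $L_s^\infty(g_s^\infty(z))=\log z$, so $f_s=\exp L_s^\infty:\HH\to\HH\setminus K_s^\infty$ is the inverse of $g_s^\infty$. For fixed $h$ we call $s\mapsto h+4s/h$ the \emph{characteristic with label $h$}. While it is in $\HH$, its velocity is $2M_s^\infty$, twice that of the Loewner flow.

The function $\arg\Gamma(\theta)=\theta-\frac12\sin2\theta$ is a diffeomorphism of $(0,\pi)$. So there are smooth coordinates $(u,\vartheta)$ on $\HH$ with $z=e^{u(z)}\Gamma(\vartheta(z))$. Since $(\log\Gamma)'(\theta)=-2e^{-i\theta}\sin\theta$, we have
\begin{equation}\label{du}
du=P_{\vartheta(z)}(d\log z),\qquad\text{where}\quad P_\theta(A)=\frac{\Im(e^{i\theta}A)}{\sin\theta}.
\end{equation}
Put $d_s(z)=u(z)-\frac12\log s$, with $d_0=+\infty$. By \eqref{shape}, $z\notin K_s^\infty$ exactly when $d_s(z)>0$.

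Choose $a>0$ with $J\subset[3a,\pi-3a]$. Choose $U\geq1$ so that $\Im z>2$ whenever $u(z)\geq U$ and $\vartheta(z)\in[2a,\pi-2a]$. Define
$$
\Sigma=\{|u|\leq U,\ 2a\leq\vartheta\leq\pi-2a\},\qquad \widetilde\Sigma=\{|u|\leq U+1,\ a\leq\vartheta\leq\pi-a\}.
$$

\begin{lemma}\label{lem:geometry}
Let $z\in\widetilde\Sigma$ and $s\in[0,1]$ satisfy $d=d_s(z)>0$, and let $w=g_s^\infty(z)$. Then $\Im w\asymp\min(1,d)$, $|w|\leq C$ and $|w\pm4\sqrt s|\geq c$. For small $d$,
\begin{equation}\label{hexp}
h_s(w)=2\sqrt s\,\exp\Big(i\vartheta(z)+\frac{1-i\cot\vartheta(z)}{2}\,d+O(d^2)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $h=2\sqrt s\,e^\psi$, so that $w=4\sqrt s\cosh\psi$. The equation $f_s(w)=z$ becomes
$$\psi+\tfrac12e^{-2\psi}=i\vartheta+\tfrac12e^{-2i\vartheta}+d.$$
At $\psi=i\vartheta$ the derivative of the left side is $1-e^{-2i\vartheta}$, whose reciprocal is $(1-i\cot\vartheta)/2$. For $d\leq c_0$ the inverse function theorem gives a solution with the expansion \eqref{hexp}. It has $\Re\psi>0$ and $0<\Im\psi<\pi$, so it is the right one, because $f_s$ is injective. In this range $s=e^{2u-2d}\geq c$, and the bounds follow. The pairs $(s,z)$ with $d\geq c_0$ form a compact set on which $g_s^\infty(z)$ is continuous with values in $\HH$, so the bounds hold there too.
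\end{proof}

For $\theta\in J$, the two paths mentioned in the introduction are
$$
\xi_s^\theta=g_s^\infty(\Gamma(\theta)),\qquad \zeta_s^\theta=2e^{i\theta}+2se^{-i\theta}.
$$
Both tend to $4\cos\theta$ as $s\to1$, and both have imaginary part $\asymp1-s$. Also $|(\zeta_s^\theta)^2-16s|=|2e^{i\theta}-2se^{-i\theta}|^2\geq4\sin^2\theta$. Let
$$
\D=\{(s,w)\in[0,1]\times\HH:\ |w|\leq1/b,\ |w-4\sqrt s|\geq b,\ |w+4\sqrt s|\geq b\}.
$$
We fix $b>0$ so small that the pairs $(s,w)$ of Lemma \ref{lem:geometry} and the pairs $(s,\zeta_s^\theta)$ satisfy these inequalities with $2b$ in place of $b$. Every pair used below is within $o(1)$ of one of these, and so lies in $\D$. By \eqref{ML}, $M_s^\infty$ and $(M_s^\infty)'=-2/(h^2-4s)$ are bounded on $\D$.

We also need the box from \cite[Section 2]{CLM}:
\begin{equation}\label{box}
K_1^N\subset\Big\{\Im z\leq2,\ |\Re z|\leq\max_{s\leq1}\max_j|\lambda_s^{(j)}|\Big\}.
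\end{equation}
It holds because $\partial_s(\Im g_s^N)^2\geq-4$, and because a trajectory to the right or left of all the drivers moves away from them.

\section{Random matrix estimates}\label{sec:rmt}

In this section we prove Theorem \ref{thm:local}. We write
$$
L_s^N(w)=\frac1N\sum_j\log(w-\lambda_s^{(j)}),\qquad X_s=N(L_s^N-L_s^\infty),\qquad \Delta_s=M_s^N-M_s^\infty.
$$
We also set $c_N=\sqrt{8/(\beta N)}$, $\tau_1=\ell^{10}/N$, $t_0=1-\tau_0$ and $t_1=1-\tau_1$. The Gaussian field is built before time $t_0$. Between $t_0$ and $t_1$ the small-scale arrangement of the drivers forgets the past. The hull reaches the points that concern us after $t_1$.

\subsection{Tools}

\begin{definition}\label{def:wop}
An event holds \emph{with overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D>0$, uniformly in the parameters on which it depends.
\end{definition}

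Let $m$ be a continuous complex local martingale started from $0$, whose bracket $\langle\Re m\rangle+\langle\Im m\rangle$ is bounded by a constant $V$. The exponential martingale inequality gives
\begin{equation}\label{expmart}
\Prob(\sup|m|\geq y)\leq4e^{-y^2/(4V)},
\end{equation}
and the same holds conditionally on the initial $\sigma$-field.

Let $w_s$ be an adapted $C^1$ path in $\HH$. It\^o's formula and the identity
$$\sum_{j\neq k}\frac1{(w-\lambda^{(j)})(\lambda^{(j)}-\lambda^{(k)})}=\frac12\sum_{j\neq k}\frac1{(w-\lambda^{(j)})(w-\lambda^{(k)})}$$
give, with all functions evaluated at $w_s$,
\begin{equation}\label{ito}
N\,dL_s^N(w_s)=\Big[\frac N2M_s^N(\dot w_s-M_s^N)+\Big(\frac2\beta-1\Big)(M_s^N)'\Big]ds-c_N\sum_j\frac{dB_s^{(j)}}{w_s-\lambda_s^{(j)}}.
\end{equation}
The term of order $N$ vanishes when $w_s=g_s^N(z)$. When $w_s$ is a characteristic, \eqref{ito} and \eqref{HJ} give
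\begin{equation}\label{itoX}
dX_s(w_s)=\Big[-\frac N2\Delta_s^2+\Big(\frac2\beta-1\Big)(M_s^N)'\Big]ds-c_N\sum_j\frac{dB_s^{(j)}}{w_s-\lambda_s^{(j)}}.
\end{equation}
The same computation for $M_s^N=2(L_s^N)'$ gives, again along a characteristic,
\begin{equation}\label{itoD}
d\Delta_s(w_s)=\Big[-2\Delta_s(M_s^N)'+\frac2N\Big(\frac2\beta-1\Big)(M_s^N)''\Big]ds+\frac{2c_N}N\sum_j\frac{dB_s^{(j)}}{(w_s-\lambda_s^{(j)})^2}.
\end{equation}
For $\eta=\Im w$ and $k\geq2$ we have the Ward bound
\begin{equation}\label{ward}
\frac2N\sum_j|w-\lambda_s^{(j)}|^{-k}\leq\eta^{1-k}\,|\Im M_s^N(w)|.
\end{equation}

Define $\gamma_j\in[-4,4]$ by $\mu_1([-4,\gamma_j])=j/N$. Let $\hat\jmath=\min(j,N+1-j)$ and $\eps_j=\ell^3N^{-2/3}\hat\jmath^{-1/3}$, and define the stopping time
$$
T=\inf\{s:\ |\lambda_s^{(j)}-\sqrt s\gamma_j|\geq\eps_j\text{ for some }j\}.
$$
By Proposition \ref{prop:rigidity}, $T>1$ with overwhelming probability.

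\begin{lemma}\label{lem:weak}
Let $(s,w)\in\D$ with $\eta=\Im w\geq\ell^4/N$. For $k\in\{0,1,2\}$ and $n\in\{2,3,4\}$,
\begin{equation}\label{sums}
\frac1N\sum_j\frac{\eps_j^k}{|w-\sqrt s\gamma_j|^n}\leq C\Big(\frac{\ell^3}N\Big)^k\eta^{1-n}.
\end{equation}
If moreover $s\leq T$ and $|\tilde w-w|\leq\eta/4$, then
\begin{gather}
|\Delta_s(w)|+\eta|\Delta_s'(w)|\leq\frac{C\ell^3}{N\eta},\label{weak}\\
\frac1N\sum_j\Big|\frac1{\tilde w-\lambda_s^{(j)}}-\frac1{w-\sqrt s\gamma_j}\Big|^2\leq\frac{C(|\tilde w-w|+\ell^3/N)^2}{\eta^3}.\label{replace}
\end{gather}
\end{lemma}

\begin{proof}
If $|w-\sqrt s\gamma_j|\leq b/2$, then $\sqrt s(4-|\gamma_j|)\geq b/2$. For such $j$ we have $s\geq c$ and $\eps_j\leq C\ell^3/N$, and the points $\sqrt s\gamma_j$ are $c/N$-separated. So these indices contribute at most the right side of \eqref{sums}. The other indices contribute at most $CN^{-1}\sum_j\eps_j^k\leq C(\ell^3/N)^k$. This proves \eqref{sums}, and it also shows that $\eps_j=o(|w-\sqrt s\gamma_j|)$ uniformly in $j$.

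The interval $[\sqrt s\gamma_{j-1},\sqrt s\gamma_j]$ has length at most $\eps_j$ and, for $s>0$, has $\mu_s$-mass $1/N$. Now \eqref{weak} and \eqref{replace} follow from \eqref{sums} by the mean value inequality, applied term by term.
\end{proof}

\subsection{Concentration conditionally on the past}

The bound \eqref{weak} is too weak to locate the hull to within $o(\ell/N)$. We improve it near a single point, conditionally on $\F_{t_0}$. For $\theta\in J$ and $x\in[q^2,\ell]$, let $\Omega_\theta(x)$ be the event that
$$
|\Delta_s(w)|\leq\frac{x}{N\Im w}\qquad\text{whenever } s\in[t_1,1],\quad|w-4\cos\theta|\leq\ell\tau_1,\quad\Im w\geq\frac xN.
$$

\begin{proposition}\label{prop:conditional}
For $\theta\in J$ and $x\in[q^2,\ell]$,
$$\Prob\big(\{T>1\}\setminus\Omega_\theta(x)\,\big|\,\F_{t_0}\big)\leq\exp(-cx^2/q^2).$$
\end{proposition}

\begin{proof}
We work on $\{T>t_0\}$, conditionally on $\F_{t_0}$. Each pair $(s,w)$ in the definition of $\Omega_\theta(x)$ lies on a characteristic whose label is in the disc $|h-2e^{i\theta}|\leq C\ell\tau_1$. Fix any $h$ in this disc, and put
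$$w_s=h+4s/h,\qquad \eta_s=\Im w_s,\qquad D_s=\Delta_s(w_s).$$
Then $\eta_{t_0}\asymp\tau_0$, and $\eta_s$ decreases at the constant rate $\nu=2|\Im M_s^\infty(w_s)|\asymp1$. Let $s_*$ be the smaller of $1$ and the time at which $\eta_s=x/(2N)$. Let
$$
S=s_*\wedge T\wedge\inf\{s\geq t_0:\ \eta_s\leq\ell^4/N\text{ and }N\eta_s|D_s|\geq x\}.
$$

For $t_0\leq s<S$ we have $|M_s^N(w_s)|\leq C$. By \eqref{weak} and \eqref{ward}, the coefficient $k_s=2|(M_s^N)'(w_s)|$ satisfies
$$
k_s\leq C+\frac{C\ell^3}{N\eta_s^2}\quad\text{if }\eta_s>\frac{\ell^4}N,\qquad k_s\leq\frac\nu{\eta_s}+\frac{2x}{N\eta_s^2}\quad\text{otherwise}.
$$
All terms here except $\nu/\eta_s$ have bounded integrals over their ranges. Thus $k_s\leq C/\eta_s$, and for $t_0\leq t\leq s\leq S$,
\begin{equation}\label{propagator}
\exp\Big(\int_t^sk\Big)\leq C\min\Big(\frac{\eta_t}{\eta_s},\,1+\frac{\ell^4}{N\eta_s}\Big).
\end{equation}

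Integrate \eqref{itoD} from $t_0$ to $s\wedge S$, where $s\leq s_*$. By \eqref{ward}, the term with $(M^N)''$ contributes $O(1/(N\eta_s))$, and the martingale has bracket at most $C/(N\eta_s)^2$. The range of $\eta_s$ is covered by $O(q)$ dyadic intervals, and we apply \eqref{expmart} once for each. For $y\geq1$, outside an event of conditional probability $Cqe^{-cy^2}$, we obtain
$$
|D_s|\leq|D_{t_0}|+\frac{Cy}{N\eta_s}+\int_{t_0}^sk_t|D_t|\,dt\qquad(t_0\leq s\leq S).
$$
By \eqref{weak}, $|D_{t_0}|\leq C\ell^{-12}$. Gr\"onwall's inequality and \eqref{propagator} now give
$$
|D_s|\leq C\ell^{-12}\Big(1+\frac{\ell^4}{N\eta_s}\Big)+\frac{Cy}{N\eta_s}+C\int_{t_0}^s\frac{y}{N\eta_t}\cdot\frac1{\eta_t}\cdot\frac{\eta_t}{\eta_s}\,dt.
$$
When $\eta_s\leq2\ell\tau_1=2\ell^{11}/N$, this says that $N\eta_s|D_s|\leq Cyq$. Take $y=c_1x/q$, with $c_1$ so small that $Cyq\leq x/4$. Then $S$ cannot equal the third time in its definition. So on $\{T>1\}$, outside the exceptional event,
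\begin{equation}\label{onechar}
N\eta_s|D_s|\leq x/4\qquad\text{for all }s\in[t_0,s_*]\text{ with }\eta_s\leq2\ell\tau_1.
\end{equation}

Take a union bound over a net of labels with mesh $\ell^{-5}/N$. The net has at most $\ell^C=e^{Cq}$ points and $x^2/q^2\geq q^2$, so the total exceptional probability is at most $\exp(-cx^2/q^2)$.

It remains to pass from the net to all points. The function $\eta\mapsto\eta|\Im M_s^N(E+i\eta)|$ is increasing. Together with \eqref{ward} and \eqref{weak}, this gives $|\Delta_s'(w)|\leq C\ell^4/\Im w$ on $\{T>1\}$, for $s\in[t_1,1]$ and $w$ near $4\cos\theta$ with $\Im w\geq1/N$. Moving $w$ to the nearest characteristic of the net therefore changes $\Delta_s(w)$ by $O(1/(\ell N\Im w))$. With \eqref{onechar}, this implies $\Omega_\theta(x)$.
\end{proof}

\subsection{The Gaussian field}

For a deterministic path $w$ in $\HH$, define the Wiener integral
$$
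G_{t,t'}[w]=c_N\sum_j\int_t^{t'}\frac{dB_s^{(j)}}{w_s-\sqrt s\gamma_j},
$$
and set
\begin{equation}\label{defY}
Y_\delta(\theta)=P_\theta\big(G_{0,1-\delta}[\xi^\theta]-G_{0,1-\delta}[\zeta^\theta]\big).
\end{equation}
This family is centered and Gaussian, and $Y_\delta(\theta)$ is $\F_{1-\delta}$-measurable. The definition does not depend on $J$.

\begin{lemma}\label{lem:cov}
The family \eqref{defY} satisfies \eqref{cov}.
\end{lemma}

\begin{proof}
Write $v=1-s$, $\omega=|\theta-\theta'|$ and $F^\theta(y)=(\xi_s^\theta-y)^{-1}-(\zeta_s^\theta-y)^{-1}$. We apply the It\^o isometry and replace the average over the points $\sqrt s\gamma_j$ by an integral against $\mu_s$. By \eqref{sums} the error is $O(\ell^3/(Nv^2))$, which has a bounded integral over $v\geq\tau_0$. Since $2\Im A\Im B=\Re(A\bar B-AB)$, the covariance equals $\int_{\delta\vee\delta'}^1Q(v)\,dv+O(1)$, where
$$
Q(v)=\frac{4}{\beta\sin\theta\sin\theta'}\Re\int\Big(e^{i(\theta-\theta')}F^\theta\overline{F^{\theta'}}-e^{i(\theta+\theta')}F^\theta F^{\theta'}\Big)d\mu_s.
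$$
For $v\geq c$ we have $Q(v)=O(1)$, so let $v$ be small. If $w,\tilde w$ have labels $h,\tilde h$, then partial fractions and \eqref{ML} give
\begin{equation}\label{kernel}
\int\frac{\mu_s(dy)}{(w-y)(\tilde w-y)}=\frac1{h\tilde h-4s}.
\end{equation}
The same holds with $\tilde w$ and $\tilde h$ conjugated. By \eqref{hexp}, the labels of $\xi_s^\theta$ and $\zeta_s^\theta$ have the form $2\sqrt s\exp(i\theta+\alpha v+O(v^2))$, with respectively
$$\alpha=\alpha_1(\theta)=\frac{1-i\cot\theta}4,\qquad\alpha=\alpha_2(\theta)=\frac12.$$
Since $\theta+\theta'$ stays away from $0$ and $2\pi$, \eqref{kernel} gives $\int F^\theta F^{\theta'}d\mu_s=O(1)$. It also gives
$$
\int F^\theta\overline{F^{\theta'}}\,d\mu_s=\frac14\sum_{k,n=1}^2\frac{(-1)^{k+n}}{i(\theta-\theta')+\big(\alpha_k(\theta)+\overline{\alpha_n(\theta')}\big)v}+O(1),
$$
where each denominator has modulus $\asymp\omega+v$. Thus $Q(v)=O(1/(\omega+v))$, and the range $v\leq\omega$ contributes $O(1)$. For $v\geq\omega$,
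$$
Q(v)=\frac1{\beta v\sin^2\theta}\Big(2+1-2\Re\frac4{3-i\cot\theta}\Big)+O\Big(1+\frac\omega{v^2}\Big).
$$
The bracket equals $3-24/(9+\cot^2\theta)=3/(1+8\sin^2\theta)$, so the main term is $\sigma(\theta)^2/v$. Integrating in $v$ and using $\sigma(\theta')=\sigma(\theta)+O(\omega)$ proves \eqref{cov}.
\end{proof}

\subsection{Following a point towards the hull}

For $z\notin K_s^N$ define
$$Z_s=Z_s(z)=f_s(g_s^N(z)).$$
This is the point that the limiting flow would have carried to $g_s^N(z)$. We have $Z_0=z$ and, by \eqref{HJ} and the Loewner equation,
\begin{equation}\label{Zode}
\partial_s\log Z_s=\tfrac12(M_s^\infty\Delta_s)(g_s^N(z)),\qquad\partial_s\log|(g_s^N)'(z)|=\Re(M_s^N)'(g_s^N(z)).
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $z\in\Sigma$ and $s\leq\min(1,T)$ satisfy $d_s(z)\geq\ell^5/N$. Then $z\notin K_s^N$, and
$$
|\log Z_s-\log z|+|g_s^N(z)-g_s^\infty(z)|\leq\frac{C\ell^4}N,\qquad|(g_s^N)'(z)|\asymp1.
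$$
\end{lemma}

\begin{proof}
Consider times $t\leq s$ up to the first one at which $|\log Z_t-\log z|=\ell^{9/2}/N$. For these, $Z_t\in\widetilde\Sigma$ and $u(Z_t)=u(z)+O(\ell^{9/2}/N)$. Lemma \ref{lem:geometry}, applied to $Z_t$, gives $\Im g_t^N(z)\asymp\min(1,d_t(z))$. In particular the trajectory does not reach $\RR$, and \eqref{weak} applies to it.

Since $d_t(z)\geq\ell^5/N+(s-t)/2$, integrating \eqref{Zode} gives $|\log Z_t-\log z|\leq C\ell^4/N$ and $\log|(g_t^N)'(z)|=O(1)$. So the threshold $\ell^{9/2}/N$ is never reached. Finally $g_s^N(z)=g_s^\infty(Z_s)$, and the derivative of $g_s^\infty$ with respect to $\log z$ is the label $h$. This is bounded on the segment from $\log z$ to $\log Z_s$, along which $d_s>0$.
\end{proof}

Let $\mathcal B_\theta=\{z:|\log z-\log\Gamma(\theta)|\leq2\ell^5/N\}$. The next lemma shows that at time $t_1$ all points of $\mathcal B_\theta$ have undergone essentially the same Gaussian displacement.

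\begin{lemma}\label{lem:gauss}
For $\theta\in J$ there is a centered Gaussian variable $W_\theta$, independent of $\F_{t_0}$ and with variance at most $Cq$, such that with overwhelming probability
$$
\sup_{z\in\mathcal B_\theta}\big|Nu(Z_{t_1}(z))-Nu(z)+Y_{\tau_0}(\theta)+W_\theta\big|\leq C.
$$
\end{lemma}

\begin{proof}
We drop the superscript $\theta$. We stop all processes at $T$, which changes nothing on $\{T>1\}$. Let $z_0=\Gamma(\theta)$ and $w_s=g_s^N(z_0)$. By Lemma \ref{lem:apriori}, $|w_s-\xi_s|\leq C\ell^4/N$ for $s\leq t_1$. Let $\tilde\zeta$ be the characteristic with $\tilde\zeta_{t_1}=\xi_{t_1}$. By \eqref{hexp}, we have $|\tilde\zeta_s-\zeta_s|\leq C\tau_1$ and $\Im\tilde\zeta_s\asymp1-s$ for $s\leq t_1$.

Integrate \eqref{ito} along $w$ and \eqref{itoX} along $\tilde\zeta$, over $[0,t_1]$. By \eqref{weak}, the drift terms are at most
$$
C\int_{\tau_1}^1\Big(1+\frac{\ell^6}{Nv^2}\Big)dv\leq C.
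$$
By \eqref{replace}, the two stochastic integrals differ from $G_{0,t_1}[\xi]$ and $G_{0,t_1}[\tilde\zeta]$ by martingales whose brackets are at most $C(\ell^4/N)^2\tau_1^{-2}=C\ell^{-12}$. By \eqref{expmart}, these differences are at most $1$ with overwhelming probability. Since $L_0^N=\log$ and $X_0=0$, we get
$$
NL_{t_1}^N(w_{t_1})-N\log z_0=-G_{0,t_1}[\xi]+O(1),\qquad X_{t_1}(\xi_{t_1})=-G_{0,t_1}[\tilde\zeta]+O(1).
$$
Moreover $X'=N\Delta/2$, so \eqref{weak} gives $X_{t_1}(w_{t_1})-X_{t_1}(\xi_{t_1})=O(\ell^{-3})$.

Put $\Phi(z)=N(\log Z_{t_1}(z)-\log z)$. As $N\log Z_{t_1}(z_0)=NL_{t_1}^N(w_{t_1})-X_{t_1}(w_{t_1})$, we have shown that
$$
\Phi(z_0)=G_{0,t_1}[\tilde\zeta]-G_{0,t_1}[\xi]+O(1).
$$
By \eqref{sums}, the Gaussian variable $G_{0,t_0}[\tilde\zeta]-G_{0,t_0}[\zeta]$ has second moment at most $C\tau_1^2/\tau_0^2=C\ell^{-10}$. So it too is at most $1$ with overwhelming probability. Define
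$$W_\theta=P_\theta\big(G_{t_0,t_1}[\xi]-G_{t_0,t_1}[\tilde\zeta]\big).$$
It is independent of $\F_{t_0}$, and by \eqref{sums} its variance is at most $C\log(\tau_0/\tau_1)\leq Cq$. We conclude that
$$P_\theta(\Phi(z_0))=-Y_{\tau_0}(\theta)-W_\theta+O(1).$$

By Lemma \ref{lem:apriori}, $\Phi$ is holomorphic and $O(\ell^4)$ on $\{|\log z-\log z_0|\leq c\tau_1\}$. Cauchy's estimate gives $\Phi(z)-\Phi(z_0)=O(1/\ell)$ on $\mathcal B_\theta$. Finally, \eqref{du} and Taylor's formula give $Nu(Z_{t_1}(z))-Nu(z)=P_\theta(\Phi(z))+O(\ell^9/N)$ on $\mathcal B_\theta$.
\end{proof}

On the remaining time interval the argument is deterministic.

\begin{lemma}\label{lem:last}
There is a constant $C_1\geq1$ such that the following holds on $\{T>1\}\cap\Omega_\theta(x)$, for $\theta\in J$, $x\in[q^2,\ell]$ and all $z\in\mathcal B_\theta$.
\begin{enumerate}[(a)]
\item If $Nu(Z_{t_1}(z))\geq C_1xq$, then $z\notin K_1^N$.
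\item If $Nu(Z_{t_1}(z))\leq-C_1xq$, then $\dist(z,K_1^N)\leq Cx/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_s=g_s^N(z)$ and $\rho_s=d_s(Z_s)$. By Lemma \ref{lem:apriori},
$$\rho_{t_1}\asymp\tau_1,\qquad|\log Z_{t_1}-\log\Gamma(\theta)|\leq3\ell^5/N,\qquad|(g_{t_1}^N)'(z)|\asymp1.$$
Let $A$ be a large constant. Let $S$ be the first time in $[t_1,1]$ at which either $\rho_s=Ax/N$ or $|\log Z_s-\log\Gamma(\theta)|=\tau_1$, and let $S=1$ if there is no such time.

On $[t_1,S]$, Lemma \ref{lem:geometry} gives $\Im w_s\asymp\rho_s$ and $|w_s-4\cos\theta|\leq C\tau_1$, with constants independent of $A$. For large $A$ we thus have $\Im w_s\geq2x/N$. So the trajectory survives up to and including time $S$, and the bound defining $\Omega_\theta(x)$ holds on the disc of radius $\frac12\Im w_s$ about $w_s$. By \eqref{Zode} and Cauchy's estimate,
$$
|\partial_s\log Z_s|\leq\frac{Cx}{N\rho_s},\qquad|(M_s^N)'(w_s)|\leq C+\frac{Cx}{N\rho_s^2}.
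$$
In particular $\dot\rho_s\leq-\frac12+C/A\leq-\frac14$, once $A$ is fixed large enough. Integrating both bounds gives
\begin{equation}\label{lastbounds}
|\log Z_S-\log Z_{t_1}|\leq\frac{Cxq}N,\qquad|(g_S^N)'(z)|\asymp1.
\end{equation}
So the second condition in the definition of $S$ never occurs.

In case (a), \eqref{lastbounds} gives $N\rho_S\geq Nu(Z_S)\geq(C_1-C)xq>Ax$ if $C_1$ is large. Hence $S=1$ and $z\notin K_1^N$.

In case (b), $S=1$ would give $\rho_S=u(Z_1)<0$, which is impossible. Hence $\rho_S=Ax/N$ and $\Im w_S\leq Cx/N$. If a disc of radius $r$ about $z$ lies in $\HH\setminus K_S^N$, then $g_S^N$ maps it into $\HH$, and the Schwarz lemma gives
$$r\leq\frac{2\Im w_S}{|(g_S^N)'(z)|}\leq\frac{Cx}N.$$
Since $\Im z\geq c$ and $K_S^N\subset K_1^N$, this proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

The covariance was computed in Lemma \ref{lem:cov}. Write $Y=Y_{\tau_0}(\theta)$ and $W=W_\theta$. Let $\A_\theta$ be the intersection of $\{T>1\}$, $\Omega_\theta(\ell)$, the event of Lemma \ref{lem:gauss}, and $\{|Y|+|W|\leq\ell^2\}$. It has overwhelming probability, by Propositions \ref{prop:rigidity} and \ref{prop:conditional} and the bound $\Var Y+\Var W\leq C\ell$. We claim that for $x\in[q^2,\ell]$,
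\begin{equation}\label{cell}
|R_N(I_\theta)-Y-W|\leq Cxq\qquad\text{on }\A_\theta\cap\Omega_\theta(x).
\end{equation}

For the upper bound, let $z=e^{r/N}\Gamma(\theta')$ with $\theta'\in I_\theta$ and $r\geq Y+W+2C_1xq$. We check that $z\notin K_1^N$. If $r\geq NU$, this follows from \eqref{box}. If $\ell^5\leq r\leq NU$, it follows from Lemma \ref{lem:apriori} with $s=1$. If $r\leq\ell^5$, then $z\in\mathcal B_\theta$, and it follows from Lemmas \ref{lem:gauss} and \ref{lem:last}(a).

For the lower bound, let $z=e^{r/N}\Gamma(\theta)\in\mathcal B_\theta$ with $r=Y+W-2C_1xq$. By Lemmas \ref{lem:gauss} and \ref{lem:last}(b), some $\tilde z\in K_1^N$ has $|\tilde z-z|\leq Cx/N$. Then $\vartheta(\tilde z)\in I_\theta$ and $Nu(\tilde z)\geq r-Cx$. This proves \eqref{cell}.

Combining \eqref{cell} with Proposition \ref{prop:conditional}, we obtain
$$
\Prob\big(\A_\theta\cap\{|R_N(I_\theta)-Y-W|>y\}\,\big|\,\F_{t_0}\big)\leq\exp(-cy^2/q^4)\qquad\text{for all }y\geq Cq^3.
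$$
Here the values of $y$ corresponding to $x>\ell$ are covered because the event is then empty, as $\A_\theta\subset\Omega_\theta(\ell)$. Integrating this tail gives
$$\E\big[\mathbf 1_{\A_\theta}e^{2p|R_N(I_\theta)-Y-W|}\,\big|\,\F_{t_0}\big]\leq e^{C_pq^4}.$$
Also $\E[e^{2p|W|}\,|\,\F_{t_0}]\leq2e^{Cp^2q}$. The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proof of Theorems \ref{thm:height} and \ref{thm:overshoot}}\label{sec:proofs}

We use the following result of Ding, Roy and Zeitouni, in dimension one.

\begin{lemma}[Theorem 1.2 and Lemma 2.1 in \cite{DRZ}]\label{lem:DRZ}
For all $\alpha,\eps>0$ there is $y>0$ such that the following holds for all large $n$. If $(\varphi_i)_{0\leq i<n}$ is a centered Gaussian vector with
$$\big|\Cov(\varphi_i,\varphi_j)-\log n+\log\max(1,|i-j|)\big|\leq\alpha\qquad\text{for all }i,j,$$
then $\max_i\varphi_i\geq\sqrt2\log n-\frac3{2\sqrt2}\log\log n-y$ with probability at least $1-\eps$.
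\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:overshoot}]
We apply Theorem \ref{thm:local} on an interval slightly larger than $J$. We use it for at most $N$ directions at a time, so the corresponding events $\A_{\theta'}$ hold simultaneously with overwhelming probability.

We begin with (ii). Let $I=[\theta-\delta,\theta+\delta]$, $\sigma=\sigma(\theta)$ and $m=\log(N\delta)$. For $\theta'\in I$ put
$$V(\theta')=Y_{\tau_0}(\theta')-Y_\delta(\theta),\qquad \mathcal E(\theta')=R_N(I_{\theta'})-Y_{\tau_0}(\theta').$$
The field $V$ is $\F_{t_0}$-measurable. Since $\sigma(\theta')=\sigma+O(1/\ell)$ on $I$, \eqref{cov} gives
\begin{equation}\label{covV}
\Cov(V(\theta'),V(\theta''))=\sigma^2\log\frac{\delta}{\max(\tau_0,|\theta'-\theta''|)}+O(1).
\end{equation}

For the upper bound, cover $I$ by at most $e^m$ intervals $I_{\theta'}$ with $\theta'\in I$. Let $p=\sqrt2/\sigma$. By \eqref{covV}, $\E e^{pV(\theta')}\leq Ce^m$. Conditioning on $\F_{t_0}$, Theorem \ref{thm:local} and Markov's inequality give
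$$
\Prob\big(\A_{\theta'}\cap\{V(\theta')+\mathcal E(\theta')>\sqrt2\sigma m+Aq^4\}\big)\leq C\exp\big(-m-(pA-C_p)q^4\big).
$$
For a large constant $A$, the sum over the cover is $o(1)$. Hence $R_N(I)\leq Y_\delta(\theta)+\sqrt2\sigma m+Aq^4$ with probability $1-o(1)$.

For the lower bound, let $n=\lfloor\delta/\tau_0\rfloor$ and $\theta_i=\theta-\delta/2+i\tau_0$ for $0\leq i<n$. Then $I_{\theta_i}\subset I$ and $\log n=m-O(q)$. We claim that
$$\max_iV(\theta_i)\geq\sqrt2\sigma m-Cq$$
with probability $1-o(1)$. If $n>\ell$, this follows from \eqref{covV} and Lemma \ref{lem:DRZ}. If $n\leq\ell$, it holds because $m$ and $\Var V(\theta_0)$ are both $O(q)$.

The first maximizing index $i_*$ is $\F_{t_0}$-measurable. So Theorem \ref{thm:local}, with $p=1$, gives
$$\Prob\big(\A_{\theta_{i_*}}\cap\{|\mathcal E(\theta_{i_*})|>Aq^4\}\big)\leq e^{(C-A)q^4}=o(1)$$
for large $A$. Since $R_N(I)\geq Y_\delta(\theta)+V(\theta_{i_*})+\mathcal E(\theta_{i_*})$, part (ii) follows.

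We turn to (i), and let $\sigma_*=\max_J\sigma$. By \eqref{cov}, $\Var Y_{\tau_0}(\theta')\leq\sigma_*^2\ell+C$ on $J$. The union bound above, with $(V,\sigma,m)$ replaced by $(Y_{\tau_0},\sigma_*,\ell)$, gives the upper bound. For the lower bound, apply (ii) with $\delta=1/\ell$ to a subinterval of $J$ that contains a maximizer of $\sigma$. For this subinterval, $\sigma(\theta)\log(N\delta)=\sigma_*\ell+O(q)$ and $\Var Y_\delta(\theta)=O(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:height}]
Let $t=1$ and $H=2/\sqrt e$. Differentiating \eqref{shape} gives
$$\Im\Gamma'(\theta)=4\sin\theta\;e^{\frac12\cos2\theta}\sin\big(\tfrac12\sin2\theta\big).$$
So $\Im\Gamma$ has a unique maximum, at $\pi/2$. This maximum equals $H$ and is nondegenerate, and therefore
\begin{equation}\label{parabola}
H-\Im\Gamma(\theta)\asymp(\theta-\pi/2)^2.
\end{equation}
Let $\delta_-=N^{-1/2}$ and $\delta_+=\ell N^{-1/2}$, and let $R_\pm=R_N([\pi/2-\delta_\pm,\pi/2+\delta_\pm])$.

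We first discard the directions far from $\pi/2$. On $\{T>1\}$, \eqref{box} gives $|z|\leq6$ on $K_1^N$. We can therefore fix $J$ so that, on this event, every $z\in K_1^N$ with $\vartheta(z)\notin J$ has $\Im z\leq1<H$. By Theorem \ref{thm:overshoot}(i) and \eqref{parabola}, with probability $1-o(1)$ every $z\in K_1^N$ with $\vartheta(z)\in J$ and $|\vartheta(z)-\pi/2|\geq\delta_+$ satisfies
$$\Im z\leq H(1-c\ell^2/N)\,e^{C\ell/N}<H.$$
Using \eqref{parabola} again for the lower bound, we conclude that with probability $1-o(1)$,
$$
R_--C\leq N\log(H_1^N/H)\leq\max(0,R_+).
$$

Now $\sigma(\pi/2)^2=1/(3\beta)$ and $\log(N\delta_\pm)=\ell/2+O(q)$. By \eqref{cov}, the difference $Y_{\delta_+}(\pi/2)-Y_{\delta_-}(\pi/2)$ has variance $O(q)$, and
$$\Var Y_{\delta_-}(\pi/2)=\frac{\log N}{6\beta}+O(1).$$
Theorem \ref{thm:overshoot}(ii) therefore shows that, with probability $1-o(1)$, we have $R_+>0$ and
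$$
N\log\frac{H_1^N}H=\frac{\log N}{\sqrt{6\beta}}+Y_{\delta_-}(\pi/2)+O(q^4).
$$
With probability $1-o(1)$ the right side is $O(\ell)$, so the left side equals $N(H_1^N/H-1)+O(\ell^2/N)$. Since $Y_{\delta_-}(\pi/2)$ is a centered Gaussian and $q^4=o(\sqrt{\log N})$, the theorem follows.
\end{proof}

\appendix
\section{Rigidity}

At a fixed time, the following proposition is contained in the work of Bourgade, Mody and Pain \cite{BMP}. We include the passage to all times.

\begin{proposition}\label{prop:rigidity}
With overwhelming probability, $T>1$.
\end{proposition}

\begin{proof}
For $s>0$ the vector $\lambda_s/(2\sqrt s)$ is a Gaussian $\beta$-ensemble, with density proportional to $\prod_{j<k}|x_j-x_k|^\beta e^{-\beta N\sum x_j^2/4}$ (see \cite{RV}). In our scaling, \cite[Corollaries 1.5 and 1.6]{BMP} give the following two statements.
\begin{itemize}
\item For each $D$ there is $C_D$ such that, for large $N$ and with probability at least $1-N^{-D}$, we have $|\lambda_1^{(j)}-\gamma_j|\leq C_D\ell N^{-2/3}\hat\jmath^{-1/3}$ for all $\ell^2\leq j\leq N-\ell^2$.
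\item For $0\leq x\leq N^{2/3}$, we have $\Prob(\max_j|\lambda_1^{(j)}|>4+xN^{-2/3})\leq Ce^{-cx^{3/4}}$.
\end{itemize}
Take $x=\ell^2$. By the ordering of the particles, the indices not covered by the first statement then satisfy $|\lambda_1^{(j)}-\gamma_j|\leq C\ell^2N^{-2/3}=o(\eps_j)$. By scaling and a union bound, with overwhelming probability
$$|\lambda_s^{(j)}-\sqrt s\gamma_j|\leq\eps_j/2\qquad\text{for all }j\text{ and all }s\in[0,1]\cap N^{-10}\mathbb Z.$$

Fix such an $s$, and let $\Lambda_t=\sum_j(\lambda_{s+t}^{(j)}-\lambda_s^{(j)})^2$ for $0\leq t\leq N^{-10}$. Since the order of the particles is preserved, the drift of $\Lambda$ is
$$
\frac8\beta+\frac8N\sum_{j<k}\Big(1-\frac{\lambda_s^{(k)}-\lambda_s^{(j)}}{\lambda_{s+t}^{(k)}-\lambda_{s+t}^{(j)}}\Big)\leq12N.
$$
The bracket of its martingale part grows at rate at most $32\Lambda_t$. Stop $\Lambda$ when it reaches $N^{-4}$. Up to then the total drift is at most $12N^{-9}$ and the bracket is at most $32N^{-14}$. By \eqref{expmart}, the level $N^{-4}$ is reached with probability at most $4e^{-cN^6}$.

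So with overwhelming probability no particle moves by more than $N^{-2}$ between consecutive times of the net. The points $\sqrt s\gamma_j$ move by at most $4N^{-5}$. As $\eps_j\geq\ell^3/N$, the proposition follows.
\end{proof}

\end{document}
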